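# Hidden Convexity of Conditional Ellipsoid Calibration at High Coverage, for Gaussian and Well-Conditioned Log-Concave Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

When a conditioning variable is masked at test time, one prediction set must cover several conditional laws at once. Finding the smallest such ellipsoid appears to be a nonconvex problem. We give an interpolation between ellipsoids, independent of the distribution, along which log-volume is affine. If both endpoints have probability at least $0.9$ under a nondegenerate Gaussian law, then log-probability is concave along it, for every dimension, mean and covariance. The same holds at level $1-\alpha\ge0.9$ for smooth log-concave laws with condition number $\kappa$, provided that $\kappa\alpha\log(1/\alpha)\le1/50$.

For finitely many such groups, the smallest ellipsoid with the required coverage in every group is therefore unique. We attain its volume within a factor $1+\varepsilon$, using polynomially many samples and convex programs, while retaining distribution-free coverage. In contrast, at level $0.9$, replacing the miscoverage indicator by a fixed convex loss and then rescaling can inflate the volume exponentially in the dimension, even for Gaussian groups.

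## 1 Introduction

Conformal prediction turns a fitted model into a set $C(X)$ that contains the label $Y$ with probability at least $1-\alpha$ (Vovk et al., 2005). This guarantee averages over the population. A stronger requirement is

$$\mathbb P\{Y\in C(X)\mid Z\}\ge1-\alpha\quad\text{almost surely},\tag{1}$$

where $Z$ may contain covariates, group labels or sensitive attributes.

Bao et al. (2026) introduced minimax optimization predictive inference (MOPI) for targets of this kind. Their method calibrates the shape of the set as well as its size, and it allows $Z$ to be unavailable at prediction time. They close with two questions. Can a convex surrogate remove the nonconvexity caused by the miscoverage indicator? Can efficiency, such as volume, be optimized subject to conditional coverage?

We study both questions for ellipsoids. In the basic instance, a masked attribute has $K$ values, and the residual in group $z$ has law $P_z$ on $\mathbb R^d$. The problem is

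$$\min_{E\text{ an ellipsoid}}\operatorname{vol}(E)\quad\text{subject to}\quad P_z(E)\ge1-\alpha,\quad z=1,\dots,K.\tag{2}$$

For arbitrary laws this is NP-hard even when $K=1$; see Gao et al. (2025). To our knowledge, neither uniqueness nor an efficient approximation scheme was available even for Gaussian groups with different means and covariances.

### 1.1 Overview of ideas and contributions

We look for a way of joining two ellipsoids that preserves high coverage under many laws simultaneously. Because the path does not depend on the law, it preserves any number of constraints. Our results are as follows.

1. **Convexity.** Log-coverage is concave along one explicit interpolation whenever both endpoints have coverage at least $1-\alpha\ge0.9$ (Theorem 4.1). This holds for all nondegenerate Gaussians. It also holds for smooth log-concave laws with condition number $\kappa$ if $\kappa\alpha\log(1/\alpha)\le1/50$. The thresholds are dimension-free, and no symmetry is needed.

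2. **The optimal set.** Under these conditions, (2) has a unique solution. First-order conditions characterize it, and at most $d(d+3)/2$ groups determine it (Theorem 4.2).

3. **Learning.** Under the same conditions, a smoothed empirical procedure attains $1+\varepsilon$ times the optimal volume with polynomially many samples and second-order cone programs. Its group-conditional coverage holds for all distributions (Theorem 4.3).

4. **Obstructions.** At level $0.9$, a fixed convex surrogate loss followed by rescaling can lose a factor $e^{cd}$ on Gaussian groups (Proposition 4.1). Convexity and uniqueness can fail for Gaussians at level $1/2$, and for general log-concave laws at every level (Proposition 4.2).

The proof bounds the second derivative of log-coverage by a boundary integral minus an interior energy. A trace inequality compares the two, with a coefficient equal to three times the ratio of boundary mass to interior mass. High coverage makes this coefficient smaller than the curvature of the law.

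### 1.2 Related works

Gibbs et al. (2025) obtain convex conditional calibration by fixing the score and learning a threshold. Kiyani et al. (2024) optimize length within that geometry. Braun et al. (2025) optimize shape for marginal coverage, and Zhang (2026) learns ellipsoids under a convex tail constraint. For one arbitrary law, Gao et al. (2025) compete with ellipsoids of axis ratio $\beta$, with volume factor $O(\beta)^{O(\gamma d)}$ and miscoverage $O(\alpha/\gamma)$.

Problem (2) is a chance-constrained program. For $d=1$ its convexity follows from Prékopa (1973). Convexity at sufficiently high levels is a familiar theme in that literature (Henrion and Strugarek, 2008). Lubin et al. (2015) prove convexity of two-sided linear Gaussian constraints and treat quadratic ones by approximation.

The closest geometric results descend from the (B)-theorem of Cordero-Erausquin et al. (2004). Cordero-Erausquin and Rotem (2023) give geodesic log-concavity for centered ellipsoids under even log-concave laws. The logarithmic Brunn–Minkowski inequality announced by OpenAI (2026) also concerns a common center of symmetry. Without symmetry the (B)-inequality fails (Nayar and Tkocz, 2013). Paouris and Pathak (2026) recover it for Gaussian measure by maximizing over translations. That device does not apply to (2), where different laws must share one center.

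Our second-variation calculation follows the Reilly-formula method of Kolesnikov and Milman (2018). Applying a scalar inequality to the components of a gradient follows the two papers of Cordero-Erausquin and coauthors.

**Notations.** We write $B$ for the closed unit ball and $S$ for its boundary, with points $\theta$ and surface measure. An ellipsoid is $E=b+AB$ with $A$ invertible. Its shape is $\Sigma=AA^\top$ and its gauge is $\|y\|_E=|A^{-1}(y-b)|$. Its dilation about its center is $\rho E$. The standard normal density and distribution function are $\varphi$ and $\Phi$. In bounds, $C$ and $c$ are positive absolute constants.

## 2 A Geometry for Conditional Coverage

### 2.1 Problem setup

The variable $Y\in\mathbb R^d$ may be a label or a standardized residual from a pretrained model. Let $P_z$ be its law given $Z=z$. We call a prediction set *valid* if it satisfies (1). We use the inequality because one ellipsoid generally cannot give equality in every group.

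Throughout, $0<\alpha\le0.1$ unless stated otherwise. A law is **admissible** if one of the following holds.

- **(a)** It is a nondegenerate Gaussian.
- **(b)** It has density $e^{-V}$, where $V$ is smooth, $\Lambda\preceq\nabla^2V\preceq\kappa\Lambda$ for some positive definite $\Lambda$, and $\kappa\alpha\log(1/\alpha)\le1/50$.

Admissibility is invariant under invertible affine maps. The matrix $\Lambda$ need not be known and may differ between groups.

### 2.2 An interpolation between ellipsoids

For ellipsoids with centers $b_0,b_1$ and shapes $\Sigma_0,\Sigma_1$, define $E_t$, $0\le t\le1$, by

$$\begin{aligned}\Sigma_t&=\Sigma_0^{1/2}\big(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}\big)^t\Sigma_0^{1/2},\\ b_t&=b_0+\Big(\int_0^t\Sigma_s\,ds\Big)\Big(\int_0^1\Sigma_s\,ds\Big)^{-1}(b_1-b_0).\end{aligned}\tag{3}$$

The shape follows the usual matrix geodesic, so $\log\operatorname{vol}(E_t)$ is affine in $t$. The center keeps $\Sigma_t^{-1}b_t'$ constant, a conservation law shared by Gaussian Fisher–Rao geodesics (Skovgaard, 1984). The construction commutes with invertible affine maps, and the interpolation between $\rho E_0$ and $\rho E_1$ is $\rho E_t$.

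For $E=b+AB$ and $w=(H,v)$ with $H$ symmetric, put

$$E[w]=b+A\int_0^1e^{2sH}v\,ds+Ae^HB,\qquad\|w\|^2=\|H\|_F^2+|v|^2.$$

Every ellipsoid equals $E[w]$ for exactly one $w$, and $t\mapsto E[tw]$ is the interpolation (3). Moving from $E$ to $E[w]$ changes log-volume by $\operatorname{tr}H$.

### 2.3 Examples of set-valued classes

**Assumption 1.** The law $P_z$ is admissible for almost every $z$.

**Assumption 2.** For each member $C$ of the ellipsoid-valued class $\mathfrak C$, the set $C(X)$ is determined by $Z$. The class is closed under pointwise application of (3).

The variable $Z$ may contain any amount of further information that is masked at test time.

**Example 2.1 (Equalized coverage).** Let $Z$ be a masked attribute, $Y$ a residual, and $\mathfrak C$ the class of constant ellipsoids. For finite $Z$ this is (2). If $Z$ also records the cell of $X$ in a partition, the ellipsoid may vary between cells.

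**Example 2.2 (Test-conditional and equalized coverage).** Let $Z$ consist of $X$ and a masked attribute. Let $\mathcal H$ be a linear space of functions, such as an RKHS. Assumption 2 holds for ellipsoids with a common free shape and with center coordinates in $\mathcal H$. It also holds for a fixed center function and shapes $e^{g(x)}\Sigma$, with $g\in\mathcal H$ and $\Sigma$ free.

## 3 The Empirical Problem

Consider (2) with $2n$ independent observations from each group. The first $n$ determine the ellipsoid, and the others calibrate its radius. Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability $\zeta\in(0,1)$.

### 3.1 Smoothing by extra coordinates

Put $s=\varepsilon/(8d)$ and $\delta=\alpha s/10$. Choose $r$ so that $\mathbb P(r\chi_6^2>s)=\delta$, which gives $r\asymp s/\log(1/\delta)$. Define

$$\psi(x)=\mathbb P(x+r\chi_6^2\le1),\qquad F_z(E)=\int\psi(\|y\|_E^2)\,dP_z(y).$$

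Then $F_z(E)\le P_z(E)$. Moreover, $F_z(E)$ is exactly the probability of an ellipsoid in $\mathbb R^{d+6}$ under $P_z\otimes N(0,I_6)$, so this smoothing preserves the concavity proved below.

Let $\widehat F_z$ be the empirical version of $F_z$ on the first half of the data. Gradients are taken with respect to $w$ in $E[w]$, at $w=0$.

### 3.2 Implementation

Set $L=C/r^2$, $D=Cd\log(3nK/\zeta)$ and $\eta=\delta/(5LD^2)$, with $C$ sufficiently large. Step 2 below is a moving-balls step in the sense of Auslender et al. (2010).

1. Start from $E=\bar y+(2nK\widehat\Sigma)^{1/2}B$, where $\bar y$ and $\widehat\Sigma$ are the mean and covariance of the pooled first half. If $\widehat\Sigma$ is singular, add $I$ to it.

2. Minimize $\operatorname{tr}H$ over $\|w\|\le1$, subject to
$$\widehat F_z(E)+\langle\nabla\widehat F_z(E),w\rangle-L\|w\|^2\ge1-\alpha+2\delta\quad\text{for all }z.\tag{4}$$
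If the minimum is at most $-\eta\varepsilon/4$, replace $E$ by $E[w]$ and repeat. Use at most $\lceil4D/(\eta\varepsilon)\rceil+1$ rounds.

3. In each group, compute the $\lceil(n+1)(1-\alpha)\rceil$-th smallest value of $\|y\|_E$ on the second half, taken to be $\infty$ if this rank exceeds $n$. Let $\widehat\rho$ be the largest of these $K$ values. Return $\widehat E=\widehat\rho E$.

## 4 Theoretical Results

### 4.1 Convexity of conditional coverage

**Theorem 4.1.** *Let $P$ be admissible, and suppose that $P(E_0)\ge1-\alpha$ and $P(E_1)\ge1-\alpha$. Then $t\mapsto\log P(E_t)$ is concave on $[0,1]$. It is strictly concave if $E_0\ne E_1$.*

Applying the theorem for each $z$ gives the following corollary, which needs no structure on the range of $Z$ and no smoothness in $z$.

**Corollary 4.1.** *Under Assumptions 1 and 2, the valid members of $\mathfrak C$ are closed under interpolation. The costs $\mathbb E\log\operatorname{vol}(C(X))$ and $\mathbb E\operatorname{vol}(C(X))$, when finite at the endpoints, are convex along each interpolation. Hence a valid member of finite cost that is locally optimal along every such interpolation has the least cost among valid members of finite cost.*

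### 4.2 The smallest valid ellipsoid

The next result is an analogue of John's (1948) theorem, with populations in place of points.

**Theorem 4.2.** *Let $P_1,\dots,P_K$ be admissible. Then (2) has a unique solution $E^*$. For a valid ellipsoid $E=b+AB$, let $p_z$ be the density of $A^{-1}(Y-b)$ in group $z$. Then $E=E^*$ if and only if there are weights $c_z\ge0$, vanishing when $P_z(E)>1-\alpha$, such that*

$$\sum_zc_z\int_S\theta\theta^\top p_z=I,\qquad\sum_zc_z\int_S\theta\,p_z=0.\tag{5}$$

*At most $d(d+3)/2$ weights need be nonzero.*

The scenario argument of Calafiore and Campi (2005) then controls unseen values of $Z$.

**Corollary 4.2.** *Under Assumption 1, let $Z_1,\dots,Z_{N+1}$ be independent copies of $Z$, and let $E_N^*$ solve (2) for $P_{Z_1},\dots,P_{Z_N}$. Then*

$$\mathbb P\{P_{Z_{N+1}}(E_N^*)<1-\alpha\}\le\frac{d(d+3)}{2(N+1)}.$$

### 4.3 Coverage and volume of the empirical solution

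**Theorem 4.3.** *The procedure of Section 3 solves $\operatorname{poly}(d,1/\alpha,1/\varepsilon,\log(3nK/\zeta))$ second-order cone programs, each with $d(d+3)/2$ variables and $K+1$ constraints.*

*(i) For arbitrary laws, a new observation satisfies $\mathbb P\{Y\in\widehat E\mid Z=z\}\ge1-\alpha$ for every $z$.*

*(ii) If all the laws are admissible and $n\ge C\alpha^{-2}\varepsilon^{-4}d^8\log^5(3nK/\zeta)$, then with probability at least $1-\zeta$,*

$$\operatorname{vol}(\widehat E)\le(1+\varepsilon)\operatorname{vol}(E^*).$$

The bounds do not depend on the means or covariances of the groups. We have not optimized the exponents.

### 4.4 Convex surrogates and the role of the assumptions

A *convex surrogate* is a nonconstant, nondecreasing convex function $\ell:[0,\infty)\to\mathbb R$ of polynomial growth with $\ell(0)<0$. It replaces $\mathbf 1\{t>1\}-\alpha$, so the constraints become $\int\ell(\|y\|_E)\,dP_z\le0$.

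**Proposition 4.1.** *Let $\alpha=0.1$. There is $c>0$ such that, for every $d\ge3$ and every convex surrogate, some $2d$ nondegenerate Gaussian groups have the following property. If $E$ minimizes volume under the surrogate constraints, then every valid dilation of $E$ has volume at least $e^{cd}\operatorname{vol}(E^*)$.*

Some restriction on both the level and the laws is needed in Theorem 4.1.

**Proposition 4.2.** *With $d=2$ and $K=4$, the valid ellipsoids can fail to be closed under interpolation, and (2) can have several solutions. This occurs for log-concave densities at every $\alpha\in(0,1)$. It occurs for nondegenerate Gaussians whenever $0<1-\alpha<2\Phi(1/\sqrt2)-1\approx0.52$.*

## 5 Concluding Remarks

For ellipsoids and admissible laws, these results answer the convexity and volume questions of Bao et al. (2026). The exact coverage constraint is already convex in a suitable geometry, and replacing it by a convex loss can be exponentially costly.

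We do not treat other shapes or general decision losses. Assumption 2 also excludes parameters that vary with covariates outside $Z$, since coverage then becomes a mixture. The least level at which Theorem 4.1 holds for all Gaussians lies between $0.52$ and $0.9$, and its value remains open.

## Appendix A Proofs of Main Results

The published results used below are stated as (F1)–(F4) in Appendix B.

### A.1 A trace inequality

**Lemma A.1.** *Let $q(x)=e^{-kx}$ on $[0,l]$, where $k\in\mathbb R$ and $0<l\le2$. Put $a=q(l)/\int_0^lq$. For every $g\in C^1[0,l]$,*

$$q(l)g(l)^2\le\int_0^l(g'^2+3ag^2)\,q.$$

*Proof.* Since $1/a=\int_0^le^{kx}dx\le\int_0^2e^{kx}dx$, we have $a\ge(k\coth k-k)/2$. The bound $(\sinh k)/k\le e^{k^2/6}$ gives

$$(k\coth k)^2=k^2+\frac{k^2}{\sinh^2k}\ge1+\frac{2k^2}3\ge\Big(\frac34+\frac k2\Big)^2.$$

Hence $3-2k\le8a$.

The function $y(x)=a\int_0^xe^{ks}ds$ increases from $0$ to $1$ and satisfies $y'=a+ky$. Then $u=3y/(1+2y)$ also increases from $0$ to $1$, and

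$$u'-ku+u^2=\frac a3(3-2u)^2+\frac{3-2k}3u^2\le a(3-4u+4u^2)\le3a.$$

Therefore $(qug^2)'=q\{(u'-ku)g^2+2ugg'\}\le q(g'^2+3ag^2)$. Integrating proves the claim. ∎

**Lemma A.2.** *Let $p$ be positive, continuous and log-concave on $B$, and put $m=\int_Sp\big/\int_Bp$. For every $g\in C^1(B)$,*

$$\int_Sg^2p\le\int_B(|\nabla g|^2+3mg^2)\,p.$$

*Proof.* Normalize $\int_Bp=1$. Let $a_j(x)=\omega_j(|x|^2/2)$, where $\omega_j$ is a continuous probability density supported in $[1/2-1/j,1/2]$. Then $\int_Ba_jh\to\int_Sh$ for continuous $h$. In particular, $m_j:=\int_Ba_jp\to m$.

Apply (F3) with constraint function $m_j-a_j$ and objective $\Psi_j=a_jg^2-|\nabla g|^2-3mg^2$. We obtain probability measures $\nu_j$ on $B$ such that

$$\int a_j\,d\nu_j\le m_j,\qquad\int\Psi_j\,d\nu_j\ge\int_B\Psi_jp.$$

Each $\nu_j$ is a point mass or has an exponential density on a segment.

Along a subsequence, $\nu_j\to\nu$ and $a_j\nu_j\to\sigma$ weakly. The measure $\sigma$ is supported on $S$ and has mass at most $m$. It suffices to show

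$$\int g^2d\sigma\le\int(|\nabla g|^2+3mg^2)\,d\nu.\tag{6}$$

On a chord of $B$, we have $d(|x|^2/2)=s\,ds$, where $s$ is arclength from the midpoint. So if the half-lengths of a sequence of chords tend to $h>0$, the integral of $a_j$ over each half-chord tends to $1/h$. After passing to a further subsequence, one of three cases holds.

*The segment lengths tend to zero.* Then $\nu=\delta_x$ and $\sigma$ is a multiple of $\delta_x$, so (6) holds.

*The lengths stay bounded below and the exponential rates diverge.* Then $\nu=\delta_x$, and the densities tend to zero uniformly away from $x$. The integrals of $a_j$ over the chords stay bounded. Thus $\sigma$ is again a multiple of $\delta_x$, and (6) holds.

*The segments and rates have nondegenerate limits.* Then $\nu$ has an exponential density $q$ on a segment $[x_-,x_+]$ inside a chord of half-length $h>0$. Moreover,

$$\sigma=\sigma_-\delta_{x_-}+\sigma_+\delta_{x_+},\qquad\sigma_\pm\le q(x_\pm)/h.$$

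We may assume $\sigma\ne0$. Split the segment into pieces $I_\pm\ni x_\pm$ with $\nu(I_\pm)=\sigma_\pm/(\sigma_-+\sigma_+)$, discarding a piece of zero mass. Each piece has length at most $2h$. Lemma A.1, rescaled by $h$, gives

$$\frac{q(x_\pm)}hg(x_\pm)^2\le\int_{I_\pm}|\nabla g|^2d\nu+\frac{3q(x_\pm)}{h\,\nu(I_\pm)}\int_{I_\pm}g^2d\nu.$$

Multiply by $h\sigma_\pm/q(x_\pm)\le1$ and add. Since $\sigma_\pm/\nu(I_\pm)\le m$, this proves (6). ∎

### A.2 High coverage bounds the boundary mass

For an admissible law with density $p=e^{-V}$, let $\lambda$ be the largest covariance eigenvalue in case (a), and let $\lambda=1/\lambda_{\min}(\Lambda)$ in case (b). In both cases $\nabla^2V\succeq\lambda^{-1}I$.

**Lemma A.3.** *If $P$ is admissible and $P(B)\ge1-\alpha$, then $m=\int_Sp\big/\int_Bp$ satisfies $m\lambda<1/3$.*

*Proof.* Put $Q(\rho)=P(\rho B)$ and $a=1-Q(1)\le\alpha$. Then $m=Q'(1)/Q(1)$.

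*Case (a).* Write $|Y|^2=\lambda T+R$, where $T=(\xi+\mu)^2$, $\xi$ is standard normal, and $R$ is independent of $T$. For $t\ge0$, the density of $T-t$ given $T>t$ is proportional to

$$x\mapsto(t+x)^{-1/2}e^{-x/2}\cosh(\mu\sqrt{t+x}).$$

Its ratio to the $\chi_1^2$ density is nondecreasing. This conditional law therefore dominates $\chi_1^2$ stochastically, and

$$\mathbb P(T>t+1)\ge\mathbb P(\chi_1^2>1)\,\mathbb P(T>t)\ge0.3173\,\mathbb P(T>t).$$

The inequality for $t<0$ follows from that for $t=0$. Conditioning on $R$ gives $\mathbb P(|Y|^2>1-\lambda)\le a/0.3173$. In particular, $\lambda<1$.

Define $x_1$ and $x_0$ by $1-\Phi(x_1)=a$ and $1-\Phi(x_0)=a/0.3173$. By (F1), $\Phi^{-1}\circ Q$ is concave. Bound its derivative at $1$ by its secant over $[\sqrt{1-\lambda},1]$, an interval of length at least $\lambda/2$. This yields

$$m\lambda\le\frac{2\varphi(x_1)(x_1-x_0)}{1-a}.$$

The factor $\varphi(x_1)/(1-a)$ increases with $a\in(0,0.1]$. So does $x_1-x_0$, because the normal hazard rate is increasing. At $a=0.1$ we have $x_1<1.282$, $x_0>0.48$ and $\varphi(x_1)<0.176$. Thus $m\lambda<0.32$.

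*Case (b).* The condition on $\alpha$ gives $a\le0.004$ and $\kappa aj\le1/50$, where $j=\log(1/a)>1$. Let $h$ be an eigenvector of $\Lambda$ for the eigenvalue $1/\lambda$, with $|h|^2=2\lambda/(\kappa j)$. The upper Hessian bound implies

$$jV(y-h)-(j-1)V(y)\ge V(y-jh)-\frac{j(j-1)\kappa|h|^2}{2\lambda}.$$

Hence $\int p(y-h)^jp(y)^{1-j}dy\le e^{j-1}$. By Hölder's inequality,

$$\mathbb P(Y+h\notin B)\le e\,a^{1-1/j}=e^2a,$$

and the same holds for $-h$.

If $|y|^2>1-|h|^2$, then at least one of $y\pm h$ lies outside $B$. Thus $\mathbb P(|Y|^2>1-|h|^2)\le2e^2a$, and in particular $|h|<1$. Since $\log Q$ is concave by (F1), the secant bound gives

$$m\le-\frac2{|h|^2}\log(1-2e^2a)\le\frac{16\kappa aj}\lambda\le\frac{0.32}\lambda.\qquad∎$$

### A.3 Proof of Theorem 4.1

We first show that $F(t)=P(E_t)$ satisfies $(\log F)''<0$ wherever $F\ge1-\alpha$, provided that $w\ne0$. Restarting the path $E[tw]$ at time $t$, with matrix $Ae^{tH}$, replaces $(H,v)$ by $(H,e^{tH}v)$. By affine invariance we may therefore take $t=0$ and $E_0=B$.

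**Step 1: Differentiation.** For a vector field $W$, write $\operatorname{div}_pW=\operatorname{div}W-\nabla V\cdot W$. The set $E_t$ moves with velocity $G_t(y)=H(y-b_t)+e^{2tH}v$. At $t=0$ this is $G(y)=Hy+v$, and $\partial_tG_t=Hv$. Put $f=G\cdot\theta$ on $S$. Differentiating $F'(t)=\int_{E_t}\operatorname{div}(pG_t)$ gives

$$F'=\int_Sfp,\qquad F''=\int_S(f\operatorname{div}_pG+\theta\cdot Hv)\,p.\tag{7}$$

**Step 2: A boundary identity.** For a smooth field $W$ with $W\cdot\theta=f$ on $S$, define

$$\mathcal B(W)=\int_S\{f\operatorname{div}_pW-\theta\cdot(DW)W\}\,p.$$

The divergence theorem, applied to $p\{W\operatorname{div}_pW-(DW)W\}$, gives

$$\mathcal B(W)=\int_B\{(\operatorname{div}_pW)^2-\operatorname{tr}((DW)^2)-W^\top\nabla^2V\,W\}\,p.\tag{8}$$

Let $W_S$ be the tangential part of $W$. On $S$ we have

$$\operatorname{div}W=\operatorname{div}_SW_S+(d-1)f+\theta\cdot(DW)\theta,$$

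$$\theta\cdot(DW)W_S=W_S\cdot\nabla_Sf-|W_S|^2.$$

Substituting these and integrating by parts on $S$ gives a second expression:

$$\mathcal B(W)=\int_S\{(d-1-\theta\cdot\nabla V)f^2-2W_S\cdot\nabla_Sf+|W_S|^2\}\,p.\tag{9}$$

**Step 3: Comparison with a gradient field.** The Neumann problem

$$\operatorname{div}_p\nabla u=F'/F\ \text{ in }B,\qquad\theta\cdot\nabla u=f\ \text{ on }S$$

satisfies its compatibility condition by (7), so it has a solution that is smooth on $B$. Put $U=\nabla u$ and $T=G-U$. The field $T$ is tangent on $S$. Since $DU$ is symmetric, (8) gives

$$\mathcal B(U)=\frac{F'^2}F-\Gamma,\qquad\Gamma:=\int_B(\|DU\|_F^2+U^\top\nabla^2V\,U)\,p.$$

On $S$ we have $T\cdot\nabla_Sf=T\cdot(2H\theta+v)$ and $|G_S|^2-|U_S|^2=2T\cdot G-|T|^2$. Thus (9) gives

$$\mathcal B(G)-\mathcal B(U)=\int_S(-2T\cdot H\theta-|T|^2)\,p.$$

By (7), $F''=\mathcal B(G)+\int_S(|H\theta|^2+2v\cdot H\theta)\,p$. Using $U=H\theta+v-T$ on $S$, we arrive at

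$$F\,(\log F)''=-\Gamma+\int_S\big(|U|^2-|v-T|^2-|T|^2\big)\,p.\tag{10}$$

Apply Lemma A.2 to each coordinate of $U$. Together with $\nabla^2V\succeq\lambda^{-1}I$, this gives

$$F\,(\log F)''\le-(\lambda^{-1}-3m)\int_B|U|^2p.$$

The coefficient $\lambda^{-1}-3m$ is positive by Lemma A.3. If $w\ne0$, then $f\not\equiv0$, so $U\not\equiv0$. This proves the local claim.

**Step 4: The path stays at high coverage.** The function $M(\rho)=\min_{0\le t\le1}P(\rho E_t)$ is continuous and tends to $1$ as $\rho\to\infty$. If $M(1)<1-\alpha$, choose $\rho>1$ with $M(\rho)=1-\alpha$.

The local claim applies along the whole interpolation $\rho E_t$, so its minimum coverage is attained at an endpoint. But both endpoints have coverage strictly above $1-\alpha$, because $p>0$. This is a contradiction. Hence $M(1)\ge1-\alpha$, and the local claim applies along $E_t$. ∎

### A.4 Proofs of Theorem 4.2 and Corollary 4.2

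The one-dimensional marginals of $P_1$ have uniformly bounded densities, so the semi-axes of valid ellipsoids are bounded below. A bound on volume then bounds them above. Every valid ellipsoid also meets a fixed ball. Compactness gives a minimizer.

If there were two minimizers, their midpoint would have the same volume and would satisfy all $K$ constraints strictly. It could then be shrunk, which is impossible.

By (7), the derivative of the $z$-th coverage in direction $(H,v)$ is $\int_S(\theta\cdot H\theta+\theta\cdot v)p_z$. Dilation makes all these derivatives positive. The Karush–Kuhn–Tucker conditions are therefore necessary, and they are exactly (5).

Conversely, suppose that (5) holds and that $E[w]$ is valid. By Theorem 4.1, every active constraint has a nonnegative derivative in direction $w$. The $c_z$-weighted sum of these derivatives is $\operatorname{tr}H$. Hence $\operatorname{vol}(E[w])\ge\operatorname{vol}(E)$. Carathéodory's theorem for cones gives the bound on the number of weights.

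For the corollary, take such a sparse certificate for all $N+1$ laws. Deleting an index outside its support leaves the optimum unchanged. So at most $d(d+3)/2$ indices are under-covered by their own leave-one-out optimum. Exchangeability completes the proof. ∎

### A.5 Proof of Theorem 4.3

The number of programs is bounded by construction. Part (i) follows from exchangeability within group $z$, because $\widehat\rho$ is at least that group's split conformal quantile. We prove (ii), writing $\tau=1-\alpha$.

**Step 1: Smoothness.** Along $E[tw]$, the normalized position $u_t$ of a fixed point satisfies $u_t'=-Hu_t-v_t$, where $v_t=e^{tH}v$. Consequently,

$$(|u_t|^2)'=-2u_t\cdot(Hu_t+v_t),\qquad(|u_t|^2)''=|2Hu_t+v_t|^2+|v_t|^2.$$

The function $\psi$ is $C^2$ and vanishes on $[1,\infty)$, with $|\psi'|\le C/r$ and $|\psi''|\le C/r^2$. Hence $\|\nabla\widehat F_z\|\le L$, and for $\|w\|\le1$ the left side of (4) is a lower bound for $\widehat F_z(E[w])$.

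Initially every point in the first half has squared gauge at most $1/2$, so $\widehat F_z\ge1-\delta$. Thus all iterates satisfy $\widehat F_z\ge\tau+2\delta$.

**Step 2: Uniform approximation.** The integrand of $F_z$ has the form $\psi(q_1)$. The integrand of a unit directional derivative has the form $\psi'(q_1)q_2$. Here $q_1,q_2$ are quadratic polynomials in $y$, and $q_2$ can be clipped to $[-4,4]$ without changing the product.

The total variation of $\psi'$ is $O(1/r)$. Each integrand is therefore a signed mixture, of mass $O(1/r)$, of indicators of intersections of two quadratic sublevel sets. By (F4) and the condition on $n$, with probability at least $1-\zeta/3$,

$$|\widehat F_z-F_z|\le\delta/2,\qquad\|\nabla\widehat F_z-\nabla F_z\|\le\delta/(5D)$$

for all $z$ and all ellipsoids. On this event every iterate has $P_z(E)\ge F_z(E)\ge\tau+\delta$.

**Step 3: A comparison ellipsoid.** By (F2),

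$$1-P_z((1+s)E^*)\le\alpha e^{-s}\le\alpha-5\delta.$$

Put $E^\circ=(1+s)^2E^*$. Since $(1+s)^{-2}\le1-s$, the choice of $r$ gives

$$F_z(E^\circ)\ge\tau+4\delta,\qquad\operatorname{vol}(E^\circ)\le e^{\varepsilon/4}\operatorname{vol}(E^*).$$

Again by (F2), with probability at least $1-\zeta/3$ the first half of the data lies in $\rho E^*$, where $\rho=\log(3nK/\zeta)$. Then $\widehat\Sigma\preceq\rho^2\Sigma^*$, where $\Sigma^*$ is the shape of $E^*$. Every iterate thus satisfies

$$0\le\log\frac{\operatorname{vol}(E)}{\operatorname{vol}(E^*)}\le\Delta:=d\log(\rho\sqrt{2nK})\le D.$$

**Step 4: Distance to the comparison ellipsoid.** Choose coordinates in which the current iterate is $B$, and write $E^*=b+e^{H^*}B$. Let $h_i$ be the eigenvalues of $H^*$. The ellipsoid

$$E'=\{y:|y|^2+|e^{-H^*}(y-b)|^2\le2\}$$

contains $B\cap E^*$, so its miscoverage in each group is at most $2\alpha$. By (F2), $3E'$ is valid. Also,

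$$\operatorname{vol}(E')\le2^{d/2}\operatorname{vol}(B)\prod_i\min(1,e^{h_i}).$$

Optimality of $E^*$ gives $\sum_i(h_i)_+\le d\log(3\sqrt2)$. It follows that $\sum_i|h_i|\le3d+\Delta$.

Write $E^\circ=B[w]$, so that $H=H^*+2\log(1+s)I$. Since $B$ meets $E^\circ$, we have $b=x-e^Hy$ for some $x,y\in B$. Moreover $v=J^{-1}b$, where $J=\int_0^1e^{2tH}dt$. The scalar bounds

$$\frac{2h}{e^{2h}-1}\le1+2|h|,\qquad\frac{2he^h}{e^{2h}-1}\le1$$

give $|v|\le2+2\|H\|_F$. Thus $\|w\|\le D$.

**Step 5: Progress.** We check that $\eta w$ satisfies (4).

If $\widehat F_z(E)>\tau+3\delta$, the linear and quadratic terms together lose at most $L\eta D+L\eta^2D^2\le\delta$.

Otherwise, $F_z(E)\le\tau+3.5\delta$. The law $P_z\otimes N(0,I_6)$ is admissible. Apply Theorem 4.1 to the lifted ellipsoids, whose six extra axes stay fixed along the path. This gives

$$\langle\nabla F_z(E),w\rangle\ge F_z(E)\log\frac{F_z(E^\circ)}{F_z(E)}\ge\frac{2\delta}5.$$

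The empirical derivative is then at least $\delta/5=L\eta D^2$, so (4) holds in this case too.

The objective value of $\eta w$ is $-\eta\log\{\operatorname{vol}(E)/\operatorname{vol}(E^\circ)\}$. Each accepted step lowers log-volume by at least $\eta\varepsilon/4$, and the total decrease is at most $D$. The stopping test is therefore met within the allowed rounds. At that point,

$$\operatorname{vol}(E)\le e^{\varepsilon/4}\operatorname{vol}(E^\circ)\le(1+\varepsilon)\operatorname{vol}(E^*).$$

Finally, $P_z(E)\ge\tau+\delta$ for all $z$. Hoeffding's inequality gives $\widehat\rho\le1$ with probability at least $1-\zeta/3$. ∎

### A.6 Proof of Proposition 4.1

**Step 1: Three scalar laws.** Let $\xi$ be standard normal, and define

$$R_0=1,\qquad R_1=\mu+\sigma\xi,\qquad R_2=\xi/\Phi^{-1}(0.95).$$

Here $\sigma$ is small, and $\mu=1-\sigma\Phi^{-1}(0.9)+o(\sigma)$ is chosen so that $|R_1|$ has $0.9$-quantile $1$. The variables $|R_0|$ and $|R_2|$ have the same quantile. Put

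$$k_j(t)=\mathbb E(|R_j|-t)_+-(1-t)_+.$$

This function is nondecreasing on $[0,1]$ and nonincreasing afterwards. For small $\sigma$, we claim that $k_1<2\sigma k_2$ on $[0,\infty)$.

- If $|t-1|\le\sqrt\sigma$, then $k_1(t)\le k_1(1)<0.048\sigma$. Also $k_2(t)>0.025$, by continuity and $k_2(1)\approx0.0254$.
- If $t\le1-\sqrt\sigma$, then $k_1(t)=-\sigma\Phi^{-1}(0.9)+o(\sigma)<-1.2\sigma$, while $k_2(t)\ge k_2(0)>-0.52$.
- If $t\ge1+\sqrt\sigma$, then $k_1(t)\le2\sigma e^{-t^2/(8\sigma)}$, while $k_2(t)\ge ce^{-3t^2}$.

Fix such a $\sigma$. Compactness on bounded intervals and the tail estimates give some $\gamma<1$ such that, for all $t\ge0$,

$$\mathbb E(|R_1|-t)_+\le(1-2\sigma)(\gamma-t)_++2\sigma\,\mathbb E(\gamma|R_2|-t)_+.\tag{11}$$

For a convex surrogate $\ell$, let $s_j\in(0,\infty)$ be the least $x$ with $\mathbb E\ell(|R_j|/x)\le0$. Up to a constant, $\ell$ is a positive mixture of functions $(\cdot-t)_+$. Hence (11) implies

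$$s_1\le\gamma\max(s_0,s_2),$$

with $\gamma$ independent of $\ell$.

**Step 2: The groups.** Give each coordinate $i$ a type $j(i)\in\{0,1,2\}$, using each type at least $\lfloor d/3\rfloor$ times. Take the $2d$ laws of $\pm R_{j(i)}e_i+\epsilon\xi'$, where $\xi'\sim N(0,I_d)$ is independent.

Write the gauge as $|My-x_0|$ with $M$ positive definite. The surrogate constraints are convex in $(M,x_0)$, and $-\log\det M$ is strictly convex in $M$. By sign symmetry, the optimal $M$ is diagonal, say $\operatorname{diag}(1/a_i)$, and it remains feasible with $x_0=0$.

Jensen's inequality gives $a_i\ge s_{j(i)}$. For any fixed $\rho>1$, the semi-axes $\rho s_{j(i)}$ are strictly feasible at $\epsilon=0$, by convexity and $\ell(0)<0$. They remain feasible for small $\epsilon$. Hence $a_i\to s_{j(i)}$ as $\epsilon\to0$.

Suppose that the dilation by $t$ is valid. Its $i$-th projection is an interval of half-length $ta_i$ with probability at least $0.9$ under two mirror-image Gaussian laws. By (F1), the centered interval of the same length also has this property. Thus $ta_i\ge1-o(1)$ for all $i$.

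A centered ball of radius $1+o(1)$ is valid. The volume ratio is therefore at least

$$(1-o(1))\prod_i\frac{s_{j(i)}}{\min_js_j}\ge(1-o(1))\,\gamma^{-\lfloor d/3\rfloor}.$$

Taking $\epsilon$ small proves the claim. ∎

### A.7 Proof of Proposition 4.2

Take the law of $(1,R)$ and its three rotations by right angles, where $R$ is centered and either uniform or Gaussian. Let $N(x)$ be the least half-length for which $\mathbb P(|R-x|\le N(x))\ge1-\alpha$. Then

$$N(x)^2=h^2+ax^2+o(x^2).$$

Here $a=0$ in the uniform case, and implicit differentiation gives $a=\{\Phi^{-1}(1-\alpha/2)\}^2$ in the Gaussian case. Under the hypotheses, $a<1/2$. Scaling $R$ makes $h$ as small as we wish without changing $a$.

The centered ellipse with shape $\beta\begin{pmatrix}1&x\\x&1\end{pmatrix}$ cuts each of the four lines in an interval with center $\pm x$ and half-length $\sqrt{(1-x^2)(\beta-1)}$. It is valid exactly when $\beta\ge1+N(x)^2/(1-x^2)$. At equality its log-area is

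$$\log\{\pi(1+h^2)\}+\Big(\frac{a+h^2}{1+h^2}-\frac12\Big)x^2+o(x^2).$$

For small $h$ and small $x\ne0$, this is less than the log-area of the smallest valid centered disc. After a slight dilation of the ellipse, the strict comparison survives the addition of sufficiently small isotropic Gaussian noise. The laws then have the required densities.

The midpoint (3) of the ellipses with parameters $x$ and $-x$ is the centered disc of the same area, which is invalid. A minimizer exists by the argument in Section A.4. If it were unique, it would be invariant under a right-angle rotation and hence be a centered disc, which is impossible. ∎

## Appendix B Auxiliary Results

**(F1)** (Prékopa, 1973; Ehrhard, 1983.) For convex sets $A_0,A_1$ and log-concave $P$, the function $t\mapsto P((1-t)A_0+tA_1)$ is log-concave, where the sum is a Minkowski combination. If $P$ is Gaussian, applying $\Phi^{-1}$ to this function gives a concave function.

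**(F2)** (Lovász and Simonovits, 1993.) If $P$ has a log-concave density, $E$ is an ellipsoid and $\rho\ge1$, then $1-P(\rho E)\le(1-P(E))^{(\rho+1)/2}$.

**(F3)** (Fradelizi and Guédon, 2004.) Let $f$ and $g$ be continuous on a compact convex set. Among log-concave probability measures on that set with $\int f\,d\nu\ge0$, if there are any, the maximum of $\int g\,d\nu$ is attained at a point mass or at a measure with exponential density on a segment.

**(F4)** (Vapnik–Chervonenkis inequality.) Intersections of two quadratic sublevel sets in $\mathbb R^d$ form a class of VC dimension $O(d^2)$. With probability at least $1-\zeta$, their empirical and true probabilities differ by at most $C\sqrt{(d^2+\log(1/\zeta))/n}$, uniformly over the class.

## References

Auslender, A., Shefi, R., and Teboulle, M. (2010). A moving balls approximation method for a class of smooth constrained minimization problems. *SIAM J. Optim.*, 20.

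Bao, Y., Zhang, C., Wang, Z., Ren, H., and Zou, C. (2026). Shape-adaptive conditional calibration for conformal prediction via minimax optimization. arXiv:2603.23374.

Braun, S., Aolaritei, L., Jordan, M. I., and Bach, F. (2025). Minimum volume conformal sets for multivariate regression. Preprint.

Calafiore, G. and Campi, M. C. (2005). Uncertain convex programs: randomized solutions and confidence levels. *Math. Program.*, 102.

Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214.

Cordero-Erausquin, D. and Rotem, L. (2023). Improved log-concavity for rotationally invariant measures of symmetric convex sets. *Ann. Probab.*, 51.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53.

Fradelizi, M. and Guédon, O. (2004). The extreme points of subsets of s-concave probabilities and a geometric localization theorem. *Discrete Comput. Geom.*, 31.

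Gao, C., Shan, L., Srinivas, V., and Vijayaraghavan, A. (2025). Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875.

Gibbs, I., Cherian, J. J., and Candès, E. J. (2025). Conformal prediction with conditional guarantees. *J. R. Stat. Soc. B*, 87.

Henrion, R. and Strugarek, C. (2008). Convexity of chance constraints with independent random variables. *Comput. Optim. Appl.*, 41.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Courant Anniversary Volume*.

Kiyani, S., Pappas, G., and Hassani, H. (2024). Length optimization in conformal prediction. arXiv:2406.18814.

Kolesnikov, A. V. and Milman, E. (2018). Poincaré and Brunn–Minkowski inequalities on the boundary of weighted Riemannian manifolds. *Amer. J. Math.*, 140.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 4.

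Lubin, M., Bienstock, D., and Vielma, J. P. (2015). Two-sided linear chance constraints and extensions. Preprint.

Nayar, P. and Tkocz, T. (2013). A note on a Brunn–Minkowski inequality for the Gaussian measure. *Proc. Amer. Math. Soc.*, 141.

OpenAI (2026). The logarithmic Brunn–Minkowski conjecture. Preprint, github.com/openai/math.

Paouris, G. and Pathak, R. (2026). Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34.

Skovgaard, L. T. (1984). A Riemannian geometry of the multivariate normal model. *Scand. J. Statist.*, 11.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Zhang, X. (2026). Tail-aware geometry learning for conformal ellipsoids. arXiv:2609.27221.
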